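# Sharp cost bounds for multifidelity Monte Carlo estimation in the critical regime

Claude

*Autonomous unpublished manuscript*

**Abstract** Peherstorfer, Gunzburger, and Willcox showed that multifidelity Monte Carlo reaches a mean-squared error $\epsilon$ with costs $O(\epsilon^{-1}\ln(\epsilon)^2)$ in the critical regime, where the variances of the level differences decay at the rate at which the model costs grow. We determine how far this bound can be improved, under the standard condition on the bias rate. Let $\delta_n$ bound the Kolmogorov widths of the rescaled level differences, and let $L\asymp|\ln\epsilon|$ be the number of levels. If all covariances between the models are known, or if the rescaled differences have bounded fourth moments, then the minimal worst-case costs are of order $\epsilon^{-1}(\sum_{n<L}\delta_n)^2$. Without the moment bound, and given only the variances and correlations that multifidelity Monte Carlo uses, they are of order $\epsilon^{-1}L\sum_{n<L}\delta_n^2$. The lower bounds cover all adaptive randomized algorithms. The upper bounds use independent input samples and need no asymptotic error expansion. In a finite element example, the squared logarithm is removable although every multifidelity Monte Carlo estimator incurs it.

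**Keywords** multifidelity · multilevel · Monte Carlo · lower bounds · Kolmogorov widths · balanced sampling

## 1 Introduction

The expected output of a system with random inputs can often be approximated with a hierarchy of models of increasing accuracy and costs. Multilevel Monte Carlo [12,9,3] and multifidelity Monte Carlo (MFMC) [19] exploit such a hierarchy by placing most evaluations on the cheap levels.

Peherstorfer, Gunzburger, and Willcox [18] analyze MFMC in terms of three rates: $\alpha$ for the bias, $\beta$ for the variances of the level differences, and $\gamma$ for the costs. Their cost bounds for a mean-squared error (MSE) of order $\epsilon$ are

$$
\epsilon^{-1}\quad(\beta>\gamma),\qquad \epsilon^{-1}\ln(\epsilon)^2\quad(\beta=\gamma),\qquad \epsilon^{-1-\frac{\gamma-\beta}{2\alpha}}\quad(\beta<\gamma). \tag{1}
$$

MFMC is tuned with the variance of each model and its correlation with the high-fidelity model. The correlations among the low-fidelity models play no role. We ask how far (1) can be improved, and how much of the improvement depends on these unused correlations.

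Approximate control variates [11] and multilevel best linear unbiased estimators [20] use the whole covariance matrix. The closest work to ours is that of Schaden and Ullmann [21], who improve (1) if the discretization error has a pathwise expansion in powers of the mesh width. Other improvements rely on expansions of the bias [15], on special couplings [10], or on regularity in the inputs together with structured input points [14]. Low-rank structure of solution vectors is used for control variates in [8]. Lower bounds that match multilevel algorithms up to logarithms are known for Lipschitz functionals of diffusions [4].

Our contribution is to determine the minimal worst-case costs up to constants in the critical regime $\beta=\gamma\le2\alpha$, for any prescribed decay of the Kolmogorov widths of the rescaled level differences. With the full covariance matrix, costs of order $\epsilon^{-1}$ are attainable if and only if the width bounds are summable. A bound on fourth moments can replace the covariance matrix. With second moments and the MFMC data alone, one logarithm remains however fast the widths decay. For $\beta\ne\gamma$ and $2\alpha\ge\min\{\beta,\gamma\}$, no decay of the widths improves (1).

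The proofs adapt several existing ideas. Lemma 1 is a determinant argument of the kind used for reduced bases [6] and the eluder dimension [13]. The selection rule in Lemma 2 is a form of the approximate linear dependence test [7]. Lemma 3 is an elementary variant of sub-isotropic rounding [2], related to balanced sampling [5] and recombination [16]. The lower bounds use Bakhvalov's averaging principle, see [17], and Assouad's hypercube method [1].

Section 2 defines the hierarchies and the minimal costs. Section 3 states and proves the bounds. Section 4 treats a finite element example, and Section 5 concludes.

## 2 Problem setup

Section 2.1 states the assumptions, Section 2.2 recalls MFMC, and Section 2.3 specifies the algorithms that we compare.

### 2.1 Preliminaries

Fix $s>1$ and $\alpha,\beta,\gamma>0$. We write $a\lesssim b$ if $a/b$ is bounded by a constant that depends only on these four parameters, and $a\asymp b$ if $a\lesssim b\lesssim a$. The threshold in "sufficiently small $\epsilon$" depends only on the same parameters.

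Let $Z$ be a random variable with values in $\mathcal D\subset\mathbb R^d$. For $f:\mathcal D\to\mathbb R$, we write $\mathbb E[f]$, $\operatorname{Var}[f]$, and $\operatorname{sd}[f]$ for the mean, variance, and standard deviation of $f(Z)$. A hierarchy consists of square-integrable functions $Q,Q_1,Q_2,\dots$, and the task is to estimate $\mathbb E[Q]$.

**Assumption 1** *For all $\ell\in\mathbb N$, we have $|\mathbb E[Q-Q_\ell]|\le s^{-\alpha\ell}$.*

**Assumption 2** *One evaluation of $Q_\ell$ costs $w_\ell=s^{\gamma\ell}$.*

Set $q=s^{-\beta/2}$ and $Q_0=0$, and define the rescaled level differences

$$
Y_\ell=q^{-\ell}(Q_\ell-Q_{\ell-1}),\qquad \ell\in\mathbb N .
$$

Let $1=\delta_0=\delta_1=\delta_2\ge\delta_3\ge\dots$ be any nonincreasing sequence of positive numbers with this normalization.

**Assumption 3** *For every $n\ge0$, there is a linear space $V_n$ of functions, of dimension at most $n$, such that*

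$$
\inf_{v\in V_n}\operatorname{sd}[Y_\ell-v]\le\delta_n,\qquad \ell\in\mathbb N .
$$

The spaces $V_n$ are not known to the estimators. For $\delta_n\equiv1$, Assumption 3 is the usual variance decay condition, as in [18, Assumption 4]. The next assumption is made only where stated.

**Assumption 4** *For all $\ell\in\mathbb N$, we have $\mathbb E[(Y_\ell-\mathbb E[Y_\ell])^4]\le1$.*

Constant factors in these assumptions can be removed by rescaling the outputs and the unit of cost. Two situations illustrate Assumption 3.

- If $Y_\ell$ converges geometrically in $L^2$ to a limit $Y$, as under an error expansion, then $V_n=\operatorname{span}\{Y,Y_1,\dots,Y_{n-1}\}$ gives geometrically decaying widths.
- Suppose $Y_\ell=F_\ell\circ\Phi$, where $\Phi:\mathcal D\to[0,1]^{d'}$ is an unknown measurable map and the $F_\ell$ are uniformly bounded in $C^r$. Then piecewise Taylor polynomials give widths $O(n^{-r/d'})$, whether or not $Y_\ell$ converges.

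For a tolerance $0<\epsilon<1$, define

$$
L=\left\lceil\alpha^{-1}\log_s\sqrt{2/\epsilon}\,\right\rceil,\qquad S_p=\sum_{n=0}^{L-1}\delta_n^p,\quad p=1,2 .
$$

The squared bias of $Q_L$ is at most $\epsilon/2$, and $s^{-2\alpha L}\asymp\epsilon$. In the critical regime $\beta=\gamma\le2\alpha$, we have $w_\ell=q^{-2\ell}$ and $w_L\lesssim\epsilon^{-1}$.

### 2.2 Multifidelity Monte Carlo estimation

Let $A_m[f]$ be the average of $f$ over the first $m$ members of a sequence of independent samples of $Z$. For $m_1\ge\dots\ge m_L\ge1$ and functions $T_\ell\in\operatorname{span}\{Q_1,\dots,Q_\ell\}$, consider

$$
\widehat Q=A_{m_L}[Q_L]+\sum_{\ell=1}^{L-1}\big(A_{m_\ell}[T_\ell]-A_{m_{\ell+1}}[T_\ell]\big). \tag{2}
$$

This estimator has mean $\mathbb E[Q_L]$ and costs $\sum_\ell m_\ell w_\ell$. With the conventions $T_0=0$, $A_{m_0}=0$, and $1/m_0=0$, it equals $\sum_{\ell}(A_{m_\ell}-A_{m_{\ell-1}})[Q_L-T_{\ell-1}]$. These summands are uncorrelated, because $\operatorname{Cov}[A_m[f],A_n[g]]=\operatorname{Cov}[f,g]/\max\{m,n\}$. Hence

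$$
\operatorname{Var}[\widehat Q]=\sum_{\ell=1}^L\Big(\frac1{m_\ell}-\frac1{m_{\ell-1}}\Big)\operatorname{Var}[Q_L-T_{\ell-1}]. \tag{3}
$$

MFMC is the case $T_\ell=a_\ell Q_\ell$. It selects $a_\ell$ and $m_\ell$ from the costs, the standard deviations $\sigma_\ell=\operatorname{sd}[Q_\ell]$, and the correlation coefficients $\rho_{L,\ell}$ of $Q_L$ and $Q_\ell$. With $\rho_{L,0}=0$, the analysis in [18] additionally requires

$$
\sigma_\ell\asymp1,\qquad |\rho_{L,1}|<\dots<|\rho_{L,L}|,\qquad \frac{\rho_{L,\ell+1}^2-\rho_{L,\ell}^2}{\rho_{L,\ell}^2-\rho_{L,\ell-1}^2}<\frac{w_{\ell+1}}{w_\ell}\quad(\ell<L). \tag{4}
$$

### 2.3 Minimal costs

An algorithm repeatedly chooses a level $\ell$ and a point $z\in\mathcal D$, pays $w_\ell$, and observes $Q_\ell(z)$. Its choices, its stopping time, and its output are measurable functions of the previous observations and a random seed. It knows the law of $Z$, the rates, $(\delta_n)$, and $\epsilon$, and it may receive further data for free.

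The minimal costs for a class of hierarchies are the infimum of all $B$ such that some algorithm has MSE at most $\epsilon$ and expected costs at most $B$ on every member of the class. We consider four settings.

| minimal costs | class | free data |
|---|---|---|
| $c_{\rm cov}$ | Assumptions 1–3 | covariance matrix of $Q_1,\dots,Q_L$ |
| $c_{\rm mom}$ | Assumptions 1–4 | none |
| $c_{\rm cor}$ | Assumptions 1–3 | $\sigma_\ell$ and $\operatorname{Cov}[Q_L,Q_\ell]$ for $\ell\le L$ (the MFMC data) |
| $c_{\rm none}$ | Assumptions 1–3 | none |

## 3 Sharp bounds on the costs

Our main result is Theorem 1. Section 3.1 provides four lemmata, and Section 3.2 proves the theorem. Corollary 1 covers the regimes $\beta\ne\gamma$.

**Theorem 1** *Let $\beta=\gamma\le2\alpha$. For sufficiently small $\epsilon$, and with constants independent of $(\delta_n)$,*

$$
c_{\rm cov}\asymp c_{\rm mom}\asymp\epsilon^{-1}\Big(\sum_{n=0}^{L-1}\delta_n\Big)^2, \tag{5}
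$$

$$
c_{\rm cor}\asymp c_{\rm none}\asymp\epsilon^{-1}L\sum_{n=0}^{L-1}\delta_n^2. \tag{6}
$$

*The upper bounds are attained by estimators that are unbiased for $\mathbb E[Q_L]$ and evaluate the models only at points taken from an independent sample of $Z$. The estimators for (5) do not use $(\delta_n)$. The lower bounds remain valid if $Z$ is uniform on $(0,1)$ and the hierarchies are required to satisfy (4).*

All sample sizes are integers, and pilot evaluations are included in the costs. The lower bounds are worst-case statements for each tolerance, so the hard hierarchies may depend on $\epsilon$. Table 1 evaluates the bounds for algebraic decay.

| decay | $\epsilon\,c_{\rm cov}$ and $\epsilon\,c_{\rm mom}$ | $\epsilon\,c_{\rm cor}$ and $\epsilon\,c_{\rm none}$ |
|---|---|---|
| $0\le r<1/2$ | $L^{2-2r}$ | $L^{2-2r}$ |
| $r=1/2$ | $L$ | $L\ln L$ |
| $1/2<r<1$ | $L^{2-2r}$ | $L$ |
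| $r=1$ | $(\ln L)^2$ | $L$ |
| $r>1$ | $1$ | $L$ |

Table 1: Orders of the minimal costs if $\delta_n$ is of order $n^{-r}$. The bound of [18] is $L^2$ in every row.

### 3.1 Preliminary lemmata

The first lemma limits the number of levels that are far from the span of their predecessors. We write $\ln^+x=\max\{0,\ln x\}$.

**Lemma 1** *Let Assumption 3 hold, let $\eta>0$, and let $k_1<\dots<k_n$ be levels. Suppose that, for every $j\le n$ and every $x\in\mathbb R^j$ with $x_j=1$,*

$$
\operatorname{Var}\Big[\sum_{r=1}^jx_rY_{k_r}\Big]+\eta^2|x|^2\ge25\eta^2 .
$$

*Then $n\le4\sum_{j=0}^{n-1}\ln^+(\delta_j/\eta)$.*

*Proof* Let $G$ be the covariance matrix of $Y_{k_1},\dots,Y_{k_n}$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. The minimum of the left-hand side over $x$ is the $j$th pivot in the Gaussian elimination of $G+\eta^2I$. Thus $\det(G+\eta^2I)\ge(25\eta^2)^n$.

Assumption 3 and the Eckart–Young theorem give $\sum_{j>m}\lambda_j\le n\delta_m^2$. Taking $m=\lfloor j/2\rfloor$, we obtain $\lambda_j\le(2n/j)\delta_{\lfloor j/2\rfloor}^2$, and so

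$$
\lambda_j+\eta^2\le\frac{3n}{j}\max\{\delta_{\lfloor j/2\rfloor}^2,\eta^2\}.
$$

Since $n^n/n!\le\mathrm e^n$, it follows that

$$
25^n\le(3\mathrm e)^n\prod_{j=1}^n\max\{1,\delta_{\lfloor j/2\rfloor}^2/\eta^2\}.
$$

Now take logarithms, using that $25>3\mathrm e^2$ and that each index $\lfloor j/2\rfloor$ occurs at most twice. ∎

The second lemma builds the functions $T_\ell$ for the estimator (2).

**Lemma 2** *Let $\beta=\gamma$ and let Assumptions 2–3 hold. Suppose that either (a) the covariance matrix of $Q_1,\dots,Q_L$ is given, or (b) Assumption 4 holds. Then one can compute functions $T_\ell\in\operatorname{span}\{Q_1,\dots,Q_\ell\}$, with $T_0=0$, and numbers $\tau_1\ge\dots\ge\tau_L>0$ such that*

$$
\operatorname{Var}[Q_L-T_{\ell-1}]\lesssim(1+\Xi)\tau_\ell^2,\qquad \sum_{\ell=1}^L(q^{-\ell}\tau_\ell)^p\lesssim S_p+\Xi,\quad p=1,2. \tag{7}
$$

*In case (a), no evaluations are needed and $\Xi=0$. In case (b), the construction uses pilot samples with costs $\lesssim w_L$, the variance in (7) is conditional on them, and $\Xi\ge0$ is a function of them with $\mathbb E[\Xi^2]\lesssim1$.*

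*Proof* Let $C$ be the covariance matrix of $Y_1,\dots,Y_L$, and set $n_k=\lceil q^{k-L}\rceil$. In case (a), put $\widehat C^{(k)}=C$. In case (b), draw $n_k$ fresh independent pairs $(Z_r,Z_r')$ for each $k\le L$ and put

$$
\widehat C^{(k)}_{jl}=\frac1{2n_k}\sum_{r=1}^{n_k}\big(Y_j(Z_r)-Y_j(Z'_r)\big)\big(Y_l(Z_r)-Y_l(Z'_r)\big),\qquad j,l\le k .
$$

This matrix is positive semidefinite and unbiased. Its entries have variance at most $2/n_k$, because $\mathbb E[(Y_j(Z_r)-Y_j(Z_r'))^4]\le8$. The pilot costs are $\lesssim\sum_kn_kw_k\lesssim w_L$.

*Selection of levels.* For each $i\ge1$, set $\eta_i=2^{-i}$ and build a set $\mathcal I_i$, initially empty, by visiting $k=1,\dots,L$. Let $J$ consist of $k$ and the current members of $\mathcal I_i$. Call the pair $(i,k)$ *tested* if $|J|^2\le\eta_i^5n_k^{1/2}$. For a tested pair, minimize

$$
x^T\big(\widehat C^{(k)}_{JJ}+\eta_i^2I\big)x\qquad\text{over } x\in\mathbb R^J \text{ with } x_k=1 .
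$$

If the minimum is at most $50\eta_i^2$, leave $k$ out and define $R_{i,k}=\sum_{j\in J}x_jY_j$ with the minimizer $x$. If the minimum is larger, or if the pair is not tested, add $k$ to $\mathcal I_i$. No pair is tested once $\eta_i^5n_1^{1/2}<1$, so the computation is finite. Also $L\in\mathcal I_i$ for all $i$.

Let $F_{i,k}=\eta_i^{-2}\|\widehat C^{(k)}_{JJ}-C_{JJ}\|_2$ for tested pairs and $F_{i,k}=0$ otherwise, and set $\Xi=\sum_{i,k}F_{i,k}$. The set $J$ depends only on the pilot samples of the levels below $k$. Bounding the spectral norm by the Frobenius norm therefore gives $\mathbb E[F_{i,k}^2]\le2\eta_in_k^{-1/2}$. By Minkowski's inequality,

$$
\mathbb E[\Xi^2]^{1/2}\le\sqrt2\sum_{i\ge1}\eta_i^{1/2}\sum_{k\le L}n_k^{-1/4}\lesssim1 .
$$

If $k\notin\mathcal I_i$, then the minimizer satisfies $|x|^2\le50$ and $x^T\widehat C^{(k)}_{JJ}x\le50\eta_i^2$. Hence

$$
\operatorname{Var}[R_{i,k}]\le50(1+\Xi)\eta_i^2. \tag{8}
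$$

*Number of selected levels.* The members $k$ of $\mathcal I_i$ are of three kinds.

1. The pair is tested and $F_{i,k}\le1$. Then $\widehat C^{(k)}_{JJ}+\eta_i^2I\preceq2(C_{JJ}+\eta_i^2I)$, so these levels satisfy the hypothesis of Lemma 1 with $\eta=\eta_i$.
2. The pair is tested and $F_{i,k}>1$. There are at most $\Xi$ such levels.
3. The pair is not tested. Then $q^{k-L}\le n_k<2^{10i}|\mathcal I_i|^4$, so there are $\lesssim i+\ln|\mathcal I_i|$ such levels.

Adding the counts and absorbing $\ln|\mathcal I_i|$ into the left-hand side gives

$$
|\mathcal I_i|\lesssim\sum_{n<L}\ln^+(2^i\delta_n)+\Xi+i .
$$

Define $u_k=\max\{\eta_i:k\in\mathcal I_i\}$. For $0<\delta\le1$, summation from the first $i$ with $2^i\delta>1$ shows $\sum_{i\ge1}2^{-ip}\ln^+(2^i\delta)\lesssim\delta^p$. Since $S_p\ge1$, we obtain

$$
\sum_{k=1}^Lu_k^p\le\sum_{i\ge1}\eta_i^p|\mathcal I_i|\lesssim S_p+\Xi . \tag{9}
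$$

*Construction of $T_\ell$.* For $0\le\ell<k\le L$, let $\bar u=\max_{\ell<j\le k}u_j$. If $\bar u=1/2$, set $R^k_\ell=Y_k$. Otherwise $2\bar u=\eta_i$ for some $i$, none of the levels $\ell+1,\dots,k$ belongs to $\mathcal I_i$, and we set $R_\ell^k=R_{i,k}$. In both cases $Y_k-R_\ell^k\in\operatorname{span}\{Y_1,\dots,Y_\ell\}$. Moreover, $\operatorname{sd}[R_\ell^k]\lesssim(1+\Xi)^{1/2}\bar u$, by $\operatorname{sd}[Y_k]\le1$ and (8). Define

$$
T_\ell=Q_L-\sum_{k=\ell+1}^Lq^kR_\ell^k,\qquad \tau_\ell=\sum_{j=\ell}^Lq^ju_j .
$$

Because $Q_L=\sum_kq^kY_k$, the function $T_\ell$ lies in the required span, and $T_0=0$. Furthermore,

$$
\operatorname{sd}[Q_L-T_{\ell-1}]\lesssim(1+\Xi)^{1/2}\sum_{k=\ell}^Lq^k\sum_{j=\ell}^ku_j\lesssim(1+\Xi)^{1/2}\tau_\ell .
$$

Finally, $q^{-\ell}\tau_\ell=\sum_{j\ge\ell}q^{j-\ell}u_j$, so Young's convolution inequality and (9) give the second bound in (7). ∎

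The third lemma lets us use the functions $T_\ell$ without computing them. We write $\mu(f)$ for the integral of $f$ with respect to $\mu$, and we treat repeated sample points as separate atoms.

**Lemma 3** *Let $\mu$ be a probability measure with finitely many atoms, and let $V$ be a space of functions of dimension at most $k$ that contains the constants. From the weights of $\mu$ and the values of $V$ at its atoms, one can draw a random probability measure $\mu'$ on at most $16k$ of these atoms such that, for all $v\in V$ and all functions $f$,*

$$
\mu'(v)=\mu(v),\qquad \mathbb E[\mu'(f)]=\mu(f),\qquad \operatorname{Var}[\mu'(f)]\le\frac8k\,\mu(f^2).
$$

*Proof* Suppose there are $N>16k$ atoms $z_r$ with weights $p_r>0$. Let $\Pi$ be the orthogonal projection in $\mathbb R^N$ onto $\{(\sqrt{p_r}\,v(z_r))_r:v\in V\}$, and let $P=I-\Pi$. Call $r$ good if $\Pi_{rr}\le1/4$ and $p_r\le4/N$. Since $\operatorname{tr}\Pi\le k$, at least $N/2$ indices are good.

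Draw an ordered pair $(i,j)$ of distinct good indices uniformly. Set $y=P(e_i-e_j)$, where $e_i,e_j$ are unit vectors. From $|\Pi_{ij}|\le(\Pi_{ii}\Pi_{jj})^{1/2}\le1/4$, we obtain $y_i\ge1/2$ and $y_j\le-1/2$.

The weights $p_r+t\sqrt{p_r}\,y_r$ preserve the integrals of $V$. They are nonnegative exactly for $t$ in an interval $[-t_-,t_+]$, and the coordinates $i$ and $j$ show that $0<t_\pm\le4/\sqrt N$. Choose $t\in\{-t_-,t_+\}$ at random with mean zero. This removes at least one atom, and $\mathbb E[t^2\mid i,j]=t_-t_+\le16/N$.

With $h=P(\sqrt{p_r}f(z_r))_r$, the integral of $f$ changes by $t(h_i-h_j)$. This change has mean zero and variance at most

$$
\frac{16}N\cdot\frac{4|h|^2}{N/2}\le\frac{128}{N^2}\,\mu(f^2).
$$

Let $N$ run from the initial number of atoms down to $16k+1$, and apply the step whenever exactly $N$ atoms remain. The integrals of $f$ and $f^2$ are martingales. The total variance is thus at most $128\,\mu(f^2)\sum_{N>16k}N^{-2}\le8\mu(f^2)/k$. ∎

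The last lemma is a lower bound for a family whose members share one covariance matrix.

**Lemma 4** *Let Assumption 2 hold and let $Z$ be uniform on $(0,1)$. Fix $b_1,\dots,b_L\ge0$, a set $\mathcal L\subset\{1,\dots,L\}$, and $\nu_\ell\in\mathbb N$ for $\ell\in\mathcal L$. Put $\theta_\ell=1/(4\nu_\ell)$ for $\ell\in\mathcal L$ and $\theta_\ell=0$ otherwise. Consider all hierarchies*

$$
Q_\ell=\sum_{k\le\min\{\ell,L\}}b_k\xi_k,\qquad Q=Q_L,
$$

*where the $\xi_k(Z)$ are independent, take values $\pm1$, and satisfy $|\mathbb E[\xi_k]|=\theta_k$. If an algorithm has MSE at most $\epsilon$ and expected costs at most $B$ on all of them, then there is a set $\mathcal A\subset\mathcal L$ with*

$$
\sum_{\ell\in\mathcal A}\frac{b_\ell^2}{\nu_\ell^2}\le96\,\epsilon,\qquad \sum_{\ell\in\mathcal L\setminus\mathcal A}w_\ell\nu_\ell^2\lesssim B .
$$

*Proof* Let $N$ be a large common multiple of the numbers $8\nu_\ell$. Split $(0,1)$ into equal cells indexed by $\{1,\dots,N\}^L$, and draw independent uniform signs $\omega_\ell$. Let $\xi_\ell$ depend only on the $\ell$th index, through a list of $N$ signs with average $\omega_\ell\theta_\ell$. The lists are shuffled uniformly and independently. Every outcome belongs to the family.

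We strengthen the algorithm by letting an evaluation of $Q_k(z)$ reveal $\xi_\ell(z)$ for all $\ell\le\min\{k,L\}$. Let $K_\ell$ be the number of distinct entries revealed in list $\ell$. Since the costs grow geometrically, $\sum_\ell w_\ell\mathbb E[K_\ell]\lesssim B$. The second claim thus holds for $\mathcal A=\{\ell\in\mathcal L:\mathbb E[K_\ell]\le\nu_\ell^2/2\}$.

In the order of their disclosure, the entries of each list are draws without replacement. We may generate these sequences in advance, independently across levels, so that the algorithm reads a prefix of each. After it stops, extend the prefix to length $\nu_\ell^2$ for those $\ell\in\mathcal L$ where it is shorter. For a fixed seed, the likelihood of the revealed prefixes factorizes over the levels. The $\omega_\ell$ are therefore conditionally independent. With $\hat\omega_\ell$ denoting their conditional means, averaging the MSE gives

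$$
\epsilon\ge\sum_{\ell\in\mathcal L}b_\ell^2\theta_\ell^2\,\mathbb E[1-\hat\omega_\ell^2].
$$

Let $\tilde\omega_\ell$ be the conditional mean of $\omega_\ell$ given the first $\nu_\ell^2$ draws. Then $\mathbb E|\tilde\omega_\ell|$ is the total variation distance between the laws of these draws under $\omega_\ell=\pm1$. As $N\to\infty$, it tends to the distance for independent draws. By the Hellinger bound, the latter is at most

$$
\big(1-(1-\theta_\ell^2)^{\nu_\ell^2}\big)^{1/2}\le\nu_\ell\theta_\ell=\tfrac14 .
$$

So $\mathbb E|\tilde\omega_\ell|\le1/3$ for large $N$. For $\ell\in\mathcal A$, the event $K_\ell\le\nu_\ell^2$ has probability at least $1/2$, and on it $\hat\omega_\ell=\tilde\omega_\ell$. Hence $\mathbb E[1-\hat\omega_\ell^2]\ge1/2-1/3=1/6$, which gives the first claim. ∎

### 3.2 Proof of main theorem

*Proof (of Theorem 1)* For the upper bounds, it suffices to construct unbiased estimators of $\mathbb E[Q_L]$ with variance at most $\epsilon/2$.

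**Upper bound in (5).** Apply Lemma 2 and set

$$
U=\sum_{\ell=1}^Lq^{-\ell}\tau_\ell,\qquad m_\ell=\lceil\kappa\,\epsilon^{-1}Uq^\ell\tau_\ell\rceil .
$$

The $m_\ell$ are nonincreasing. Use the estimator (2) with fresh samples. It is unbiased conditionally on the pilot samples. By (3) and (7), its conditional variance is

$$
\lesssim(1+\Xi)\sum_\ell\tau_\ell^2/m_\ell\le(1+\Xi)\,\epsilon/\kappa .
$$

A sufficiently large constant $\kappa$ therefore gives variance at most $\epsilon/2$. The expected costs, including the pilot samples, are $\lesssim\epsilon^{-1}\mathbb E[U^2]+w_L\lesssim\epsilon^{-1}S_1^2$.

**Upper bound in (6).** Let $\lambda=\kappa S_2/\epsilon$, and let $M_\ell$ be the smallest number in $\{1,2,4,\dots\}$ with $\ell M_\ell\ge\lambda/w_\ell$. The $M_\ell$ are nonincreasing. Let $\mu$ be the empirical measure of $16M_1$ independent samples, split into $M_1$ blocks of 16 atoms, and evaluate $Q_1$ at all atoms. For $\ell=2,\dots,L$, perform two steps.

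1. While there are more than $M_\ell$ blocks, merge the blocks in pairs. Apply Lemma 3 independently to each merged block, keeping its total mass, with $k=\ell$ and $V=\operatorname{span}\{1,Q_1,\dots,Q_{\ell-1}\}$.
2. Evaluate $Q_\ell$ at the remaining atoms, of which there are at most $16\ell M_\ell$.

Return $\mu(Q_L)$ for the final measure $\mu$. The costs are at most

$$
\sum_\ell16\ell M_\ell w_\ell\lesssim\lambda L+Lw_L\lesssim\epsilon^{-1}LS_2 .
$$

For every integrable $f$, the successive values of $\mu(f)$ form a martingale with mean $\mathbb E[f]$. In particular, the estimator is unbiased.

To bound its variance, take $T_{\ell-1}$ from Lemma 2(a), which is needed only in the analysis, and let $f_\ell=Q_L-T_{\ell-1}-\mathbb E[Q_L-T_{\ell-1}]$. A merging round on level $\ell$ preserves the integrals of $V$, so it changes $\mu(Q_L)$ and $\mu(f_\ell)$ by the same amount. If the round ends with $M$ blocks, each has mass $1/M$. The conditional variance of the change is then at most $8\mu(f_\ell^2)/(\ell M)$.

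We have $\mathbb E[\mu(f_\ell^2)]=\operatorname{Var}[Q_L-T_{\ell-1}]$. Summing over $M=M_\ell,2M_\ell,\dots$ and over the levels, and adding the variance of the initial sample mean, we obtain

$$
\operatorname{Var}[\mu(Q_L)]\le\sum_{\ell=1}^L\frac{16\operatorname{Var}[Q_L-T_{\ell-1}]}{\ell M_\ell}\lesssim\frac1\lambda\sum_{\ell=1}^Lq^{-2\ell}\tau_\ell^2\lesssim\frac{\epsilon}{\kappa}.
$$

A sufficiently large $\kappa$ gives $c_{\rm cor}\le c_{\rm none}\lesssim\epsilon^{-1}LS_2$.

For the lower bounds, let $H=\lfloor L/2\rfloor$ and note that

$$
q^{2H}\gtrsim\epsilon^{1/2},\qquad s^{-\alpha H}\gtrsim\epsilon^{1/4}. \tag{10}
$$

**Lower bound in (5).** Let $\mathcal L=\{\ell\le H:\delta_{\ell-1}\ge1/L\}$ and $S=\sum_{\ell\in\mathcal L}\delta_{\ell-1}$. The sum over all $\ell\le H$ is at least $S_1/3$, and the omitted terms total at most $1/2$. Since $S\ge1$, we have $S\ge S_1/6$. Apply Lemma 4 with

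$$
b_\ell=\tfrac12q^\ell\delta_{\ell-1},\qquad \nu_\ell=\Big\lceil\sqrt{\lambda q^{2\ell}\delta_{\ell-1}}\,\Big\rceil,\qquad \lambda=\frac{S}{3072\,\epsilon}.
$$

By (10), the radicands tend to infinity as $\epsilon\to0$, uniformly over $\ell\in\mathcal L$. For small $\epsilon$, we therefore have

$$
\frac{\delta_{\ell-1}}{16\lambda}\le\frac{b_\ell^2}{\nu_\ell^2}\le\frac1\lambda,\qquad w_\ell\nu_\ell^2\ge\lambda\delta_{\ell-1},\qquad \ell\in\mathcal L .
$$

We check that the family is admissible.

- We have $Y_\ell=\delta_{\ell-1}\xi_\ell/2$ for $\ell\le L$ and $Y_\ell=0$ beyond. Assumption 4 holds, and so does Assumption 3 with $V_n=\operatorname{span}\{Y_1,\dots,Y_n\}$.
- The bias vanishes for $\ell\ge H$ and is at most $L\lambda^{-1/2}\lesssim L\sqrt\epsilon$ otherwise. Assumption 1 follows from (10) for small $\epsilon$.
- We have $\sigma_\ell\asymp1$ and $\rho_{L,\ell}^2-\rho_{L,\ell-1}^2=b_\ell^2(1-\theta_\ell^2)/\sigma_L^2>0$. The ratio in (4) is at most $q^2/(1-\theta_\ell^2)$, which is below $q^{-2}$ for small $\epsilon$.

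The covariance matrix is constant over the family, so Lemma 4 applies also to algorithms that receive it. The first conclusion of the lemma gives $\sum_{\ell\in\mathcal A}\delta_{\ell-1}\le1536\lambda\epsilon=S/2$. The second then gives $B\gtrsim\lambda S\gtrsim\epsilon^{-1}S_1^2$.

**Lower bound in (6).** We hide one spike on each of the first $H$ levels and assign their sizes in random order. Two further components keep the MFMC data from revealing that order.

Let $D=\sum_{n=2}^{H+1}\delta_n^2$, so that $D\ge1$ and $S_2\le2+2D\le4D$. With a constant $\kappa_0\in(0,1]$ fixed below, set

$$
\lambda=\frac{\kappa_0^2D}{8\epsilon},\qquad N_\ell=\lceil\lambda q^{2\ell}\rceil,\quad 1\le\ell\le H .
$$

By (10), $N_\ell\le2\lambda q^{2\ell}$ for small $\epsilon$. For an arbitrary $N_0\ge4$, split $(0,1)$ into equal cells indexed lexicographically by $(j_1,\dots,j_H,j_0)$, where $1\le j_\ell\le N_\ell$.

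Draw, independently and uniformly, a permutation $\pi$ of $\{1,\dots,H\}$, signs $\omega_\ell$, positions $j_\ell^*\le N_\ell$, and four distinct values of $j_0$. Let $\zeta$ take the values $\pm\sqrt{N_0/2}$ on the first two of these values and vanish elsewhere. Define $\zeta'$ likewise with the other two. Put

$$
\phi_\ell=\omega_\ell\sqrt{N_\ell}\,\mathbf 1_{\{j_\ell=j_\ell^*\}},\qquad X_\ell=\sum_{k\le\min\{\ell,H\}}q^k\delta_{\pi(k)+1}\phi_k .
$$

For each outcome of the draw, the functions $\zeta,\zeta',\phi_1,\dots,\phi_H$ of $Z$ are uncorrelated. The first two have mean zero and variance one, and $\operatorname{Var}[\phi_\ell]\le1$. Define

$$
t_\ell=\operatorname{Var}[X_L-X_\ell],\qquad g_\ell=\sum_{k=\ell+1}^Lq^{2k},\qquad g=\frac{q^2}{1-q^2},\qquad a=\sqrt{2g-t_0}.
$$

Then $t_\ell\le g_\ell\le g\le a^2$, and we may set

$$
Q_\ell=\kappa_0\Big(X_\ell+\big(a+t_\ell/a\big)\zeta+\sqrt{2g_\ell-t_\ell-t_\ell^2/a^2}\;\zeta'\Big),\qquad 1\le\ell\le L, \tag{11}
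$$

and $Q=Q_\ell=Q_L$ for $\ell>L$.

*Admissibility.* The coefficients of $\zeta$ and $\zeta'$ in $Y_\ell$ are $\lesssim\kappa_0$ in absolute value. We fix $\kappa_0$, depending only on $q$, such that $\operatorname{sd}[Y_\ell]\le1$. Assumption 3 then holds with $V_0=V_1=\{0\}$ and

$$
V_n=\operatorname{span}\big(\{\zeta,\zeta'\}\cup\{\phi_k:\pi(k)\le n-2\}\big),\qquad n\ge2 .
$$

The bias vanishes for $\ell\ge H$ and is at most $H\lambda^{-1/2}$ otherwise, so Assumption 1 holds as before.

From (11), we obtain $\operatorname{Var}[Q_L]=2\kappa_0^2g$, $\operatorname{Var}[Q_\ell-Q_L]=2\kappa_0^2g_\ell$, and $\operatorname{Cov}[Q_\ell-Q_L,Q_L]=0$. Hence

$$
\sigma_\ell^2=2\kappa_0^2(g+g_\ell),\qquad \rho_{L,\ell}=\sqrt{g/(g+g_\ell)} .
$$

These data depend neither on the draw nor on $N_0$. They satisfy (4), since the ratio there is at most $q^2(g+g_{\ell-1})/(g+g_{\ell+1})\le q^2(2-q^4)<q^{-2}$.

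*Removal of $\zeta$ and $\zeta'$.* Take an algorithm with MSE at most $\epsilon$ and expected costs at most $B$ on all hierarchies (11). Give it the common data above, but answer its queries with $\kappa_0X_\ell$.

For a fixed seed and fixed $\pi,\omega,j^*$, its first $n$ answers agree with those from (11), except with probability at most $4n/N_0$ over the supports of $\zeta$ and $\zeta'$. Let $N_0\to\infty$ and then $n\to\infty$. By monotone convergence, the modified run has expected costs at most $B$, and so it stops almost surely. In the same way, it estimates $\kappa_0\mathbb E[X_L]=\mathbb E[Q]$ with MSE at most $\epsilon$. We now consider this run, averaged over $\pi,\omega,j^*$.

*Search for the spikes.* Spike $\ell$ is *found* when a level $k\ge\ell$ is evaluated at a point where $\phi_\ell\ne0$. Let $K_\ell$ count the evaluations on levels $k\ge\ell$, so that $\sum_\ell w_\ell\mathbb E[K_\ell]\lesssim B$. Until spike $\ell$ is found, the run coincides with the run in which $\phi_\ell$ is deleted, and that run is independent of $j_\ell^*$. Thus

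$$
\mathbb P(\text{spike }\ell\text{ is found})\le\frac1{32}+\mathbb P\Big(K_\ell>\frac{N_\ell}{32}\Big)\le\frac1{32}+\frac{32\,w_\ell\mathbb E[K_\ell]}{\lambda}.
$$

Suppose that $B\le\kappa_1\lambda H$ with a sufficiently small constant $\kappa_1$. Then the number $W$ of found spikes satisfies $\mathbb E[W]\le H/16$, and so $\mathbb P(W>H/4)\le1/4$.

List the found spikes in the order of discovery, breaking ties by level, and append the others by increasing level. Given the seed, $\omega$, and $j^*$, each entry of the list is determined by the values of $\pi$ at the earlier entries. The values of $\pi$ along the list therefore form a uniform permutation. For each $n\le H$, spike $\pi^{-1}(n)$ is consequently found with probability at most $1/4+\mathbb P(W>H/4)\le1/2$.

Conditionally on the seed, $\pi$, $j^*$, and the observations, the signs of the remaining spikes are independent and uniform. Spike $\ell$ contributes $\kappa_0q^\ell\delta_{\pi(\ell)+1}\omega_\ell/\sqrt{N_\ell}$ to the mean. The averaged MSE is thus at least

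$$
\sum_{n=1}^H\frac12\cdot\frac{\kappa_0^2\delta_{n+1}^2}{2\lambda}=\frac{\kappa_0^2D}{4\lambda}=2\epsilon,
$$

a contradiction. Hence $B>\kappa_1\lambda H\gtrsim\epsilon^{-1}LS_2$. ∎

Outside the critical regime, neither the widths nor the covariance data change the order of the costs.

**Corollary 1** *Let $\beta\ne\gamma$ and $2\alpha\ge\min\{\beta,\gamma\}$. For every sequence $(\delta_n)$ and sufficiently small $\epsilon$, all four minimal costs are of order $\epsilon^{-1-\max\{0,\gamma-\beta\}/(2\alpha)}$.*

*Proof* By [3, Theorem 1], multilevel Monte Carlo attains this order under Assumptions 1–2, the bound $\operatorname{Var}[Y_\ell]\le1$, and the stated condition on $\alpha$.

For the lower bound, take $\ell=1$ if $\beta>\gamma$. Otherwise, take the largest $\ell$ with $s^{-\alpha\ell}\ge20\sqrt\epsilon$, and note that $\beta\le2\alpha$. In both cases, $\ell\le L$ and $\min\{q^\ell,s^{-\alpha\ell}\}\ge20\sqrt\epsilon$ for small $\epsilon$. Apply Lemma 4 with $\mathcal L=\{\ell\}$, $b_k=0$ for $k\ne\ell$, and

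$$
b_\ell=q^\ell/2,\qquad \nu_\ell=\big\lfloor b_\ell/(10\sqrt\epsilon)\big\rfloor\ge1 .
$$

Only $Y_\ell=\xi_\ell/2$ is nonzero. The bias is at most $5\sqrt\epsilon$ below level $\ell$ and zero from there on. Thus Assumptions 1–4 hold. Since $b_\ell^2/\nu_\ell^2\ge100\epsilon$, the set $\mathcal A$ is empty, and $B\gtrsim w_\ell\nu_\ell^2\gtrsim\epsilon^{-1}s^{(\gamma-\beta)\ell}$. This is the claimed order. ∎

## 4 A finite element example

This section shows analytically that MFMC can lose the full factor $\ln(\epsilon)^2$ on one fixed finite element hierarchy.

### 4.1 Problem setup

On $(0,1)^2$, consider $-\nabla\cdot(\chi\nabla u)=0$ with $u=0$ on the left edge, $\chi\,\partial_1u=1$ on the right edge, and no flux through the other two edges. The coefficient is $\chi=z_1$ for $x_1<\vartheta$ and $\chi=z_2$ for $x_1>\vartheta$. The input $Z=(z_1,z_2)$ is uniform on $(1,2)^2$.

The interface position $\vartheta\in(0,1)$ is an irrational number with no three equal consecutive binary digits, for example the Thue–Morse constant. The fractional parts $\vartheta_\ell$ of $2^\ell\vartheta$ then lie in $[1/8,7/8]$. The output is the average of $u$ over the right edge, which is $Q=\vartheta/z_1+(1-\vartheta)/z_2$.

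We use bilinear elements with exact integration on the uniform grid of width $2^{-\ell}$. We treat the solver as a black box with costs $w_\ell=4^\ell$. The discrete solution is independent of $x_2$, and its slope in each column of cells is the reciprocal of the average of $\chi$ there. Hence

$$
Q-Q_\ell=2^{-\ell}\psi_{\vartheta_\ell},\qquad \psi_t(z)=\frac{t(1-t)(z_1-z_2)^2}{z_1z_2\,(tz_1+(1-t)z_2)} .
$$

This is the critical regime with $s=4$, $\alpha=1/2$, and $\beta=\gamma=1$. The sequence $\vartheta_\ell$ does not converge, and $t\mapsto\psi_t$ is continuous and injective on $[1/8,7/8]$. The error therefore has no leading term of the form $2^{-\ell}v(Z)$ for Richardson extrapolation to cancel.

### 4.2 Illustration of the main theorem

**Proposition 1** *For this hierarchy and sufficiently small $\epsilon$, the estimator (2) with the pilot construction of Lemma 2(b), applied to suitably scaled outputs, reaches MSE at most $\epsilon$ with expected costs $\lesssim\epsilon^{-1}$. Every MFMC estimator with MSE at most $\epsilon$ has costs $\gtrsim\epsilon^{-1}\ln(\epsilon)^2$, for any deterministic choice of its models, their order, the coefficients, and the sample sizes.*

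*Proof* We have $Y_1=2Q_1$ and $Y_\ell=2\psi_{\vartheta_{\ell-1}}-\psi_{\vartheta_\ell}$ for $\ell\ge2$. These functions are uniformly bounded in $C^3([1,2]^2)$. After division by a constant, Assumptions 1–4 hold with $\delta_n=(2/n)^{3/2}$ for $n\ge2$. Theorem 1 gives the first claim.

Now let an MFMC estimator use the levels $\ell_1,\dots,\ell_J$, with sample sizes $m_1\ge\dots\ge m_J$ and high-fidelity level $L'=\ell_J$. Its bias is $\gtrsim2^{-L'}$, so $L'\gtrsim|\ln\epsilon|$.

For $t\in[1/8,7/8]$, the functions $1,Q,\psi_t$ are linearly independent, because on the diagonal $z_1=z_2$ the function $\psi_t$ vanishes and $Q$ is not constant. By compactness, $\operatorname{sd}[xQ+y\psi_t]\gtrsim|x|+|y|$ uniformly in $t$. Thus, for all $a\in\mathbb R$,

$$
\operatorname{sd}[Q-aQ_\ell]\gtrsim|1-a|+|a|2^{-\ell}\ge2^{-\ell}.
$$

Since $\operatorname{sd}[Q-Q_{L'}]\lesssim2^{-L'}$, there is a constant $\ell_*$ such that

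$$
\operatorname{Var}[Q_{L'}-aQ_\ell]\gtrsim4^{-\ell},\qquad a\in\mathbb R,\quad 1\le\ell\le L''=L'-\ell_* . \tag{12}
$$

By (3), the variance of the estimator equals $\int_0^{1/m_J}v(x)\,\mathrm dx$. Here $v=\operatorname{Var}[Q_{L'}]$ on $[0,1/m_1)$ and $v=\operatorname{Var}[Q_{L'}-a_jQ_{\ell_j}]$ on $[1/m_j,1/m_{j+1})$.

For $1\le k\le L''$, let $\bar m_k=\max\{m_j:\ell_j\ge k\}\ge m_J$. If $x<1/\bar m_k$, then $v(x)$ involves either no control variate or one of level below $k$. So $v(x)\gtrsim4^{-k}$ by (12). Summing the geometric series gives

$$
v(x)\gtrsim\sum_{k=1}^{L''}4^{-k}\mathbf 1_{\{x<1/\bar m_k\}} .
$$

The variance is therefore $\gtrsim\sum_{k}4^{-k}/\bar m_k$, while the costs are $\gtrsim\sum_{k}4^k\bar m_k$. By the Cauchy–Schwarz inequality, their product is $\gtrsim(L'')^2\gtrsim\ln(\epsilon)^2$. ∎

## 5 Conclusions

Under the standard condition $2\alpha\ge\min\{\beta,\gamma\}$, two of the three cost bounds in [18] are optimal in the worst case, whatever the widths and even with known covariances. In the critical regime, the minimal costs are determined by the widths of the rescaled level differences. With known covariances or bounded fourth moments, summability of the width bounds is necessary and sufficient for costs of order $\epsilon^{-1}$. With second moments alone, the variances and correlations used by MFMC give the same order of costs as no data at all, and at least one logarithm is unavoidable.
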